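# A COUNTING PROOF OF TRICK'S THEOREM FOR THE GENERALIZED ASSIGNMENT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Trick showed that if a basic solution to the linear relaxation of the generalized assignment problem splits a job, then fixing the integral assignments leaves some fractional assignment too large for its machine. We prove this by adding up the tight constraints in two ways. No description of the basis graph is needed, and there is no division into cases. The same identity gives Trick's two bounds for his heuristic, provided that each relaxation uses artificial variables as little as possible.

## 1 Introduction

In the generalized assignment problem, $n$ jobs must be placed at least cost on $m$ machines of limited capacity, and the size and cost of a job vary with the machine. Vehicle routing ([3]) and facility location ([6]) are among its uses.

Much is known about basic solutions to the linear relaxation. Benders and van Nunen ([1]) show that the split jobs are no more numerous than the full machines. Lenstra, Shmoys, and Tardos ([5]) round such solutions by allowing the machines to be overloaded. Trick ([8]) keeps the capacities intact: his heuristic fixes the variables of value 1, discards those that no longer fit, and solves again. His central result (Theorem 2 of [8]) is that a solution with a split job always leaves a variable to discard. He proves it from the structure of generalized network bases (Brown and McBride [2]), treating trees and cycles separately.

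In this paper, we prove Trick's theorem from the definition of an extreme point. Two of the ingredients are standard. One is the count of variables against tight constraints that gives the theorem of Benders and van Nunen. The other is that, in an ordinary assignment problem, the job equations and the machine equations have the same sum (see Lau, Ravi, and Singh [4]). What we add is that, once each capacity constraint is divided by the remaining capacity, the two combine into one identity from which the theorem can be read off. Section 2 gives the proof, Section 3 applies the identity to the heuristic, and Section 4 compares the argument with earlier ones. Theorems 1 through 4 are numbered to match [8].

## 2 Formulation and Proof

Machine $i$ has capacity $b_i \ge 0$, and job $j$ has size $a_{ij} \ge 0$ and cost $c_{ij}$ on machine $i$. There is a variable $x_{ij}$ for each permitted pair $(i,j)$. The linear relaxation, *LGAP*, is to

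Minimize $\sum_{i,j} c_{ij}x_{ij}$

Subject to

$$\sum_j a_{ij}x_{ij} \le b_i \quad \text{for each machine } i, \tag{1}$$

$$\sum_i x_{ij} = 1 \quad \text{for each job } j, \tag{2}$$

$$x_{ij} \ge 0 \quad \text{for each permitted pair } (i,j). \tag{3}$$

A *basic solution* is an extreme point of this polytope. A job is *split* if one of its variables is fractional, and a machine is *full* if its constraint (1) is tight. As in [8], a variable is *useless* if the size of the job exceeds the capacity of the machine.

Trick also allows each job an artificial variable, which holds the part of the job left unscheduled. These variables need no separate treatment, for they are the variables $x_{0j}$ of an extra machine 0 with capacity 1 on which every job has size 0. This machine is never full and has no useless variable. Including it does not change which jobs are split. We call the other machines and variables *real*.

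Fix a basic solution $x$. Let $F$ be the set of pairs with $0 < x_{ij} < 1$, and let $s$ be the number of split jobs. After the variables of value 1 are fixed, machine $i$ has capacity

$$r_i = b_i - \sum_{j:\,x_{ij}=1} a_{ij}.$$

Let $M$ be the set of full machines with $r_i > 0$, and let $q = |M|$. For $(i,j) \in F$, put $w_{ij} = a_{ij}/r_i$ if $i \in M$ and $w_{ij} = 0$ otherwise. The fractional values of $x$ satisfy the following $s+q$ equations in unknowns $y_{ij}$, $(i,j) \in F$:

$$\sum_i y_{ij} = 1 \quad (j \text{ split}), \qquad\qquad \sum_j w_{ij}y_{ij} = 1 \quad (i \in M). \tag{4}$$

**Lemma:** *The system (4) has rank at least $2s$.*

PROOF: Let $d$ solve the corresponding homogeneous system, and extend it by zero outside $F$. Moving along $d$ preserves (2) and the load of every machine in $M$. It also preserves the load of a full machine with $r_i = 0$, since all pairs of $F$ at such a machine have size 0. So both $x + \epsilon d$ and $x - \epsilon d$ are feasible for small $\epsilon > 0$. As $x$ is an extreme point, $d = 0$, and the rank is therefore $|F|$. By (2), each split job has at least two pairs in $F$. □

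The theorem of Benders and van Nunen is immediate.

**Theorem 1** *In a basic solution to LGAP, $s \le q$.*

PROOF: The $s+q$ equations (4) have rank at least $2s$. □

We can now prove Trick's theorem.

**Theorem 2** *If a basic solution to LGAP has a split job, then $a_{ij} > r_i$ for some $(i,j) \in F$. That is, some fractional variable is useless once the variables of value 1 are fixed.*

PROOF: Add the machine equations of (4) and subtract the job equations. At $x$, this gives

$$\sum_{(i,j)\in F} (w_{ij}-1)\,x_{ij} \;=\; q - s \;\ge\; 0. \tag{5}$$

Suppose that no $w_{ij}$ exceeds 1. Then (5) forces $q = s$ and $w_{ij} = 1$ throughout $F$. So (4) consists of $2s > 0$ equations, and these are dependent, since the job equations and the machine equations have the same sum. This contradicts the lemma. Hence some $w_{ij} > 1$, which means that $a_{ij} > r_i$. □

Trick remarks that there is such a variable in every component of the basis graph that has a fractional edge. (This graph has an edge for each basic variable, with slack and artificial variables as loops.) The same proof gives this. Every fractional variable is basic, so (4) separates into one block for each such component. Each block has independent columns, at least two for each of its split jobs, and the proofs of Theorems 1 and 2 apply to the block unchanged.

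## 3 Analyzing the Heuristic

We now deduce the two bounds that [8] gives for its heuristic. The relaxations met along the way may be infeasible, so we include machine 0 and treat its artificial variables in the usual manner: their sum is minimized first, and the cost second. For a feasible relaxation this gives an ordinary optimal solution. There are $m \ge 1$ real machines. A *schedule* assigns some of the jobs to real machines within their capacities.

**LR–Heuristic** (Trick [8]).
Input: sizes, costs, and capacities.
Output: a schedule.

Step 0) Discard the useless variables. Stop if no real variable is left.

Step 1) Find a basic solution $x$ to LGAP that minimizes the sum of the artificial variables and, subject to this, the cost.

Step 2) For each real variable with $x_{ij} = 1$, assign $j$ to $i$, remove $j$ and its variables, and subtract $a_{ij}$ from $b_i$. Return to Step 0.

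Let $h$ be the number of jobs that the heuristic schedules, and let $h^*$ be the largest number in any schedule. In the first relaxation, let $t$ be the number of real variables of value 1 and let $z$ be the sum of all real variables. From here on, $s$ and $q$ also refer to the first relaxation.

No schedule contains a useless variable, so every schedule gives a feasible solution to the first relaxation when its missing jobs are placed on machine 0. Step 1 maximizes $z$. Together with Theorem 1, this gives

$$h^* \;\le\; z \;\le\; t+s \;\le\; t+q \;\le\; t+m \;\le\; h+m. \tag{6}$$

**Theorem 3** *LR–Heuristic, as stated above, schedules a job after every relaxation, and it solves at most $m+1$ relaxations.*

PROOF: Whenever Step 1 is reached, some remaining job fits on a real machine, so $x$ has a positive real variable. Suppose that no real variable has value 1. Then there is a split job, and $r_i = b_i$ for every $i$. Theorem 2 now gives a variable that Step 0 should have discarded, a contradiction. So every relaxation schedules a job. The first schedules $t$ jobs, and by (6) the others together schedule at most $m$. □

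Theorem 2 used (5) to find a variable that does not fit. For the second bound, we use it to find one that does. Trick states this bound for instances where LGAP is feasible without artificial variables. The proof below does not need that assumption.

**Theorem 4** *LR–Heuristic, as stated above, satisfies $h^* - h \le m-1$.*

PROOF: Otherwise, equality holds throughout (6). Consider the first relaxation. Since $z = t+s$, no artificial variable is fractional. Since $q = m$, every real machine is in $M$. So $w_{ij} = a_{ij}/r_i$ throughout $F$.

Since $s = q \ge 1$, the sum in (5) is nonempty and equal to zero. Hence $a_{ij} \le r_i$ for some $(i,j) \in F$. Job $j$ is split, so this variable survives Step 2 and the following Step 0. A second relaxation is therefore solved, and it schedules a job by Theorem 3. This contradicts $h = t$. □

## 4 Comparison with Earlier Proofs

The proof of Theorem 2 in [8] starts from the fact that each component of a generalized network basis is a tree with one extra edge. If a split job lies off the cycles, it takes one farthest from its cycle. Otherwise it examines a cycle and distinguishes two further cases by the sums of the variables at its machines, the last of which needs a dependence around the cycle. The proof of Theorem 4 in [8] then returns to the basis graph for another case analysis. Here, the only structural fact used is the lemma, which is proved directly, and (5) replaces both case analyses.

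The closest arguments in style come from iterative rounding. Lau, Ravi, and Singh ([4], Section 3.2) use a rank count to find a machine whose capacity constraint can be dropped. They count degrees at both jobs and machines, reduce the fractional edges to a union of cycles, and select a machine on a cycle. Their conclusion bounds the overload of a machine and does not itself give a useless variable. Saha and Srinivasan ([7], Lemma 2.4) classify machines by degree and finish, as we do, with two families of equations that have the same sum. Their machine equations in that step limit the number of jobs, so the coefficients are 1 from the outset. In Theorem 2 the sizes are arbitrary nonnegative numbers, and (5) forces the scaled coefficients to be 1 without any count of machine degrees.

The final appeal to dependence cannot be replaced by the inequality $s \le q$ alone. Take two jobs and two machines, with all sizes and capacities 1 and every variable equal to $1/2$. Then $s = q = 2$ and no variable is useless. This point is not basic, precisely because its four equations (4) are dependent.

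In summary, Trick's theorem needs only that a split job has two fractional variables and that the tight constraints determine an extreme point.
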